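# Line Search Filter Methods with BFGS Updates: Superlinear Convergence for Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convergence theory of the Wächter–Biegler line search filter method assumes that the Hessian approximations are bounded and asymptotically exact along the search directions. We prove the reduced space counterparts of these properties for BFGS updates, started from any positive definite matrix and never reset. We consider equality constrained problems with locally Lipschitz second derivatives, and a restoration phase whose displacement, at nearly feasible points, is at most proportional to the infeasibility it removes. Suppose that the iterates are bounded, the constraint gradients are uniformly independent, and the reduced Hessian of the Lagrangian is uniformly positive definite along the tangential steps. Then the whole sequence converges to a second order sufficient solution, and full steps, possibly with second order correction, are eventually taken. The rate is Q-superlinear with a finite difference cross term and two-step Q-superlinear without it. The three conditions hold for every run that converges to such a solution. The proof does not go through linear convergence. It bounds the length of a BFGS path in terms of the sum of the squared step lengths, for arbitrary step sizes in $(0,1]$.

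**Keywords:** nonlinear programming – filter method – line search – BFGS update – reduced Hessian method – Dennis–Moré condition – superlinear convergence

## 1 Introduction

A filter method, as introduced by Fletcher and Leyffer [8], judges a trial point by comparing its objective value and constraint violation with a list of earlier pairs. Wächter and Biegler developed a line search version, proved its global convergence in [17], and showed in [18] that second order corrections protect it from the Maratos effect.

The theorem in [18] admits approximate Hessians $H_k$. It assumes that the iterates converge to a second order sufficient solution $x_*$, that the $H_k$ are bounded and uniformly positive definite on the null space of the constraint Jacobian, and that the search directions satisfy the Dennis–Moré type condition
$$(\nabla^2_{xx}\mathcal L(x_k,\lambda_*)-H_k)d_k=o(\|d_k\|).$$
These hypotheses are natural when second derivatives are available. For a quasi-Newton method they are what one would like to prove, because the matrices are built from the steps that the filter accepts.

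With a merit function there is a standard argument, due to Powell [12] for unconstrained problems and to Byrd and Nocedal [3] for reduced Hessian SQP methods. A fixed fraction of the BFGS directions are good, and along these the line search removes a fixed fraction of the optimality gap. The resulting linear convergence gives $\sum_k\|x_k-x_*\|<\infty$, and under this condition the matrices become accurate [2, 6]. A filter provides no such decrease. An accepted step may increase the objective or the constraint violation, and an old filter entry may force a very short step along an excellent direction. Each of these steps still changes the matrix.

In this paper we prove a theorem of Powell's type for the filter method, with the acceptance tests of [18] unchanged. All results assume locally Lipschitz second derivatives and condition (B4) below on the restoration phase. Neither is needed in [18].

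- Theorem 1 treats reduced Hessian BFGS updates when the iterates are bounded and rank and convexity conditions of the kind used in [3] hold. Convergence of the iterates, boundedness of the matrices and their inverses, the Dennis–Moré condition, and acceptance of full steps are all conclusions. The rate is one-step or two-step Q-superlinear, depending on the cross term.
- Corollary 1 gives the same conclusions, without global convexity, for every run that converges to a second order sufficient solution. Theorem 2 shows that, for any positive definite starting matrix, such a solution attracts all sufficiently close iterates, whatever the filter contains.
- Theorem 3 treats full space BFGS updates. Here we do assume convergent iterates, bounded matrices and a positive definite augmented Hessian, and we derive the Dennis–Moré condition and the Q-superlinear rate.

Fast local convergence has also been established for other filters by Ulbrich [16] and by Shen, Leyffer and Fletcher [15]. Gu and Zhu [10] combine reduced Hessian BFGS updates with a nonmonotone filter based on the Lagrangian. We know of no filter analysis that derives both the boundedness and the accuracy of the matrices from the update formula. The recent global analyses of unconstrained BFGS in [9, 11, 13, 19] rely on step sizes that guarantee sufficient decrease.

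We borrow two ideas from the quasi-Newton literature. One is Fletcher's observation [7] that the update moves relative eigenvalues toward one. The other is to compare the matrix with the average Hessian along the current step, as Rodomanov and Nesterov do [14]. The new ingredients are a one-step bound on the step length that holds for every step size in $(0,1]$, and an argument showing that the switching condition of the filter makes long steps rare.

Section 2 states the algorithm, and Section 3 studies a single BFGS update. Section 4 contains the convergence analysis. Local attraction and full space updates are treated in Section 5.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|v\|_G=(v^TGv)^{1/2}$. The letter $C$ denotes a positive constant that may change from line to line. Like the constants in $O(\cdot)$, it is independent of the iteration indices and of the parameter $\varepsilon$ used below.

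## 2 A Line Search Filter Method with BFGS Updates

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$
where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Let $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$, $\theta=\|c\|$ and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Derivatives of $\mathcal L$ are taken with respect to $x$. A subscript $k$ on $f,g,c,A,\theta$ means evaluation at $x_k$.

We call $x_*$ a *second order sufficient solution* if it is a KKT point with multiplier $\lambda_*$, the matrix $A_*=A(x_*)$ has full column rank, and $W_*=\nabla^2\mathcal L(x_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.

Throughout, $A_k$ is taken to have full column rank, so that the iteration is defined. Put
$$J_k=A_k(A_k^TA_k)^{-1},\qquad \lambda_k=-J_k^Tg_k,\qquad W_k=\nabla^2\mathcal L(x_k,\lambda_k). \tag{2}$$
The matrix $W_k$ appears only in the analysis. The columns of $Z_k$ form an orthonormal basis of the null space of $A_k^T$, so that $\nabla\mathcal L(x_k,\lambda_k)=Z_kZ_k^Tg_k$. Consecutive bases are aligned by requiring that
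$$Z_{k+1}^TZ_k\ \text{ is symmetric and positive semidefinite.} \tag{3}$$
If $\tilde Z$ is any orthonormal null space basis at $x_{k+1}$ and $\tilde Z^TZ_k=U_1\Sigma U_2^T$ is a singular value decomposition, then $Z_{k+1}=\tilde ZU_1U_2^T$ satisfies (3).

Given a symmetric positive definite matrix $B_k$ of order $n-m$, the search direction is
$$d_k=q_k+Z_kp_k,\qquad q_k=-J_kc_k,\qquad p_k=-B_k^{-1}r_k,\qquad r_k=Z_k^Tg_k+w_k. \tag{4}$$
Once a step size $\alpha_k$ has been accepted, we form
$$s_k=\alpha_kp_k,\qquad y_k=Z_k^T\big[\nabla\mathcal L(\hat x_k+Z_ks_k,\lambda_k)-\nabla\mathcal L(\hat x_k,\lambda_k)\big]. \tag{5}$$
One of the following choices of $w_k$ and $\hat x_k$ is used throughout a run.

**(W-0)** $w_k=0$ and $\hat x_k=x_k$. This is the null space secant update, which goes back to Coleman and Conn [5] and is analyzed in [3].

**(W-1)** $w_k=Z_k^T[\nabla\mathcal L(x_k+q_k,\lambda_k)-\nabla\mathcal L(x_k,\lambda_k)]$ and $\hat x_k=x_k+\alpha_kq_k$. This $w_k$ is the finite difference cross term of [1].

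With either choice, an uncorrected full step requires first derivatives at one point besides the iterates. If $s_k^Ty_k>0$ we set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{6}$$
and otherwise $B_{k+1}=B_k$.

The line search is that of [18]. Write $\pi_k=-g_k^Td_k$. A step size $\alpha$ satisfies the *switching condition* if
$$\pi_k>0\quad\text{and}\quad \alpha\,\pi_k^{s_f}>\delta\,\theta_k^{s_\theta}. \tag{7}$$
In that case a trial point $x$ is tested by the Armijo condition
$$f(x)\le f_k-\eta_f\,\alpha\,\pi_k. \tag{8}$$
Otherwise it is tested by
$$\theta(x)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad f(x)\le f_k-\gamma_f\theta_k. \tag{9}$$
We say that $x$ is *acceptable for $\alpha$* if it passes the applicable test and $(\theta(x),f(x))$ lies outside the filter $\mathcal F_k$. Augmenting the filter means setting $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$, where
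$$\mathcal G_k=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \ f\ge f_k-\gamma_f\theta_k\}. \tag{10}$$
The least squares second order correction leads to the point
$$\bar x_k=x_k+d_k-J_k\,c(x_k+d_k). \tag{11}$$
Finally, the smallest step size is
$$\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_f\theta_k/\pi_k,\ \delta\theta_k^{s_\theta}/\pi_k^{s_f}\}$$
if $\pi_k>0$, and $\alpha_k^{\min}=\gamma_\alpha\gamma_\theta$ otherwise. Every $\alpha$ that satisfies (7) exceeds $\alpha_k^{\min}$.

**Algorithm I**

*Given:* $x_0$; $Z_0$; a symmetric positive definite $B_0$; constants $\theta_{\max}\in(\theta_0,\infty]$; $\gamma_\theta,\gamma_f\in(0,1)$; $\delta>0$; $\gamma_\alpha\in(0,1]$; $s_f>s_\theta>1$; $\eta_f\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$.

1. *Initialize.* Set $\mathcal F_0=\{(\theta,f):\theta\ge\theta_{\max}\}$ and $k=0$.
2. *Search direction.* Stop if $x_k$ is a KKT point. Otherwise compute $d_k$ from (4).
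3. *Full step.* Set $\alpha=1$. Test $x_k+d_k$ and, if it fails, $\bar x_k$. If a point acceptable for $\alpha=1$ is found, call it $x_{k+1}$ and go to Step 5.
4. *Backtracking.* Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$. If $\alpha<\alpha_k^{\min}$, go to Step 6. If $x_k+\alpha d_k$ is acceptable for $\alpha$, call it $x_{k+1}$. Otherwise repeat Step 4.
5. *Updates.* Set $\alpha_k=\alpha$ and compute $B_{k+1}$. Keep the filter if $\alpha_k$ satisfies (7), and augment it otherwise. Go to Step 7.
6. *Restoration.* Find a point $x_{k+1}$ that satisfies (9) and $(\theta_{k+1},f_{k+1})\notin\mathcal F_k$. Augment the filter. Set $\alpha_k=0$, $s_k=y_k=0$ and $B_{k+1}=B_k$.
7. *Next iteration.* Choose $Z_{k+1}$ by (3), increase $k$ and return to Step 2.

We speak of a *line search iteration* or a *restoration iteration* according to whether Step 5 or Step 6 is executed. The requirement $s_f>s_\theta$ includes the range $s_f>2s_\theta$ of [18].

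## 3 BFGS Updates with Arbitrary Step Sizes

The usual measure of the error in a BFGS matrix is the trace and log-determinant function of [2]. When its reference matrix is moved, it changes by an amount that grows with the size of the BFGS matrix. We have to move the reference in every iteration, before any bound on $B_k$ is known, and so we use a function of logarithmic growth.

Let $B$ and $G$ be symmetric positive definite of order at most $n$, and let $\sigma_i$ be the eigenvalues of $G^{-1}B$. For $\varepsilon>0$ define
$$\Psi(B,G)=\sum_i\big(2|\ln\sigma_i|+\ln(1+\sigma_i)\big),\qquad U(r,B,G)=\min\big\{\varepsilon,\ \|r\|_{(B+G)^{-1}}\big\}. \tag{12}$$
Both functions are nonnegative. The third inequality of the next lemma is the basis of the paper.

**Lemma 1** *Let $s\ne0$ and $y=Gs$. Let $B_+$ be the BFGS update of $B$ with this pair, and put $D=\Psi(B,G)-\Psi(B_+,G)$. Then*
$$D\ge\Big|\ln\frac{s^TBs}{s^TGs}\Big|, \tag{13}$$
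$$\|Bs-y\|_{G^{-1}}^2\le3\big(1+\max_i\sigma_i\big)\,D\,\|s\|_G^2\qquad\text{if }D\le\tfrac1{10}. \tag{14}$$
*If moreover $Bs=-\alpha r$ with $\alpha\in(0,1]$, then for every $\varepsilon>0$*
$$\tfrac1{10}\|s\|_G\le U(r,B,G)-U(r+y,B_+,G)+20\varepsilon D+\frac{\|s\|_G^2-r^Ts}{\varepsilon}. \tag{15}$$

**Proof.** All quantities are invariant under a linear change of variables. We may therefore assume that $G=I$ and that $s$ is a positive multiple of the first unit vector. Then
$$B=\begin{pmatrix}a&b^T\\ b&S+bb^T/a\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&S\end{pmatrix},$$
where $a=s^TBs/s^Ts$ and $S$ is positive definite. With $\beta=b^T(I+S)^{-1}b$, taking Schur complements gives
$$\det B=a\det S,\qquad \det(I+B)=(1+a+\beta/a)\det(I+S).$$

The matrix $S^{-1}$ is a principal submatrix of $B^{-1}$, so their eigenvalues interlace. Hence neither the sum of the positive parts of the $\ln\sigma_i$ nor the sum of their negative parts increases when $B$ is replaced by $B_+$. The two decreases differ by $\ln a$, so $\sum_i|\ln\sigma_i|$ decreases by at least $|\ln a|$. Using $(1+a)/2\ge\sqrt a$, we obtain
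$$D\ge2|\ln a|+\ln\frac{1+a+\beta/a}{2}\ge|\ln a|+\ln\Big(1+\frac{\beta}{a(1+a)}\Big). \tag{16}$$
This proves (13).

Suppose $D\le\frac1{10}$. Then $0.9\le a\le1.11$. Since $\exp(u)-1\le1.06u$ on $[0,\frac1{10}]$, inequality (16) gives $|a-1|+\beta\le3D$. Now (14) follows from
$$\|Bs-s\|^2/\|s\|^2=(a-1)^2+\|b\|^2\le|a-1|+(1+\|B\|)\beta.$$

To prove (15), write $\|s\|=\alpha t$ and note that $-r^Ts=at\|s\|>0$. If $D>\frac1{10}$, the right hand side of (15) is at least $\varepsilon+\|s\|^2/\varepsilon\ge2\|s\|$. So let $D\le\frac1{10}$, and put
$$V=\|r\|_{(I+B)^{-1}},\qquad V_+=\|r+y\|_{(I+B_+)^{-1}}.$$
We have $r=-t(a,b^T)^T$ and $r+y=-t(a-\alpha,b^T)^T$. The identity $B(I+B)^{-1}B=B-I+(I+B)^{-1}$ and Cramer's rule yield
$$V^2=t^2\Big(a-\frac{a}{1+a+\beta/a}\Big),\qquad V_+^2=t^2\Big(\frac{(a-\alpha)^2}{2}+\beta\Big).$$
Thus $t^2a^2/(1+a)\le V^2\le t^2a$. In particular $t/2\le V\le2t$, and
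$$V_+^2-V^2\le t^2\Big(\frac{a^2(a-1)}{2(1+a)}+\beta-\alpha\big(a-\tfrac\alpha2\big)\Big)\le t^2(3D-0.4\,\alpha).$$
It follows that
$$V_+-V\le\frac{V_+^2-V^2}{2V}\le6VD-\tfrac1{10}\|s\|.$$
If $V\le\varepsilon$, this implies (15). If $V>\varepsilon$, the difference of the two values of $U$ in (15) is nonnegative, and $-r^Ts=at\|s\|\ge0.45\,\varepsilon\|s\|$. So (15) holds in this case too. □

The second lemma describes a change of the reference matrix. Its bounds do not depend on $B$.

**Lemma 2** *Let $G,G'\succeq\mu I$ with $\mu>0$, and put $\vartheta=\|G'-G\|/\mu$. Then*
$$\Psi(B,G')\le\Psi(B,G)+3n\vartheta, \tag{17}$$
$$U(r',B,G')\le U(r,B,G)+\varepsilon\vartheta+\|r'-r\|/\sqrt\mu. \tag{18}$$

**Proof.** We have $(1+\vartheta)^{-1}G\preceq G'\preceq(1+\vartheta)G$. By the Courant–Fischer theorem, each ordered value $\ln\sigma_i$ changes by at most $\vartheta$. Each term of $\Psi$ has Lipschitz constant 3 as a function of $\ln\sigma_i$, which gives (17).

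The same matrix inequalities give
$$U(r,B,G')\le(1+\vartheta)U(r,B,G)\le U(r,B,G)+\varepsilon\vartheta.$$
Since $B+G'\succeq\mu I$, the triangle inequality gives (18). □

## 4 Convergence Analysis

The pair (5) satisfies $y_k=G_ks_k$, where
$$G_k=\int_0^1Z_k^T\,\nabla^2\mathcal L(\hat x_k+tZ_ks_k,\lambda_k)\,Z_k\,dt. \tag{19}$$
In a restoration iteration, $G_k=Z_k^TW_kZ_k$.

**Assumptions B.** *Algorithm I produces infinitely many iterates; in particular, every restoration phase succeeds. In addition:*

(B1) *The second derivatives of $f$ and $c$ exist and are locally Lipschitz on $\mathbb R^n$.*

(B2) *The sequence $\{x_k\}$ is bounded, and the smallest singular value of $A_k$ is bounded away from zero.*

(B3) *There is $\mu>0$ such that $G_k\succeq\mu I$ for all large $k$.*

(B4) *There are $\theta_R,C_R>0$ such that every restoration iteration with $\theta_k\le\theta_R$ satisfies $\|x_{k+1}-x_k\|\le C_R(\theta_k-\theta_{k+1})$.*

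None of these conditions mentions $B_k$. Condition (B3) corresponds to the convexity assumptions in [3, 12].

Under (B1) and (B2), condition (B4) holds if, for small $\theta_k$, the restoration phase repeats the Gauss–Newton step $x\leftarrow x-A(x)[A(x)^TA(x)]^{-1}c(x)$ until the requirements of Step 6 are met. Each such step at least halves $\theta$, and the total displacement is $O(\theta_k)$. The process stops because, by Lemma 3, all points with sufficiently small violation meet these requirements.

Let $\mathcal A$ be the set of iterations in which the filter is augmented. We begin with standard facts about filters (compare [17]).

**Lemma 3** *Consider an infinite run with bounded iterates. If $j\in\mathcal A$, then $\theta_j>0$, and for all $k>j$*
$$\theta_k\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f_k\le f_j-\gamma_f\theta_j. \tag{20}$$
*If $\mathcal A$ is infinite, then $\theta_k\to0$ along $\mathcal A$.*

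**Proof.** If $\theta_j=0$, then $q_j=0$, $w_j=0$ and $\pi_j=p_j^TB_jp_j>0$. Every positive step size then satisfies (7), so $j\notin\mathcal A$. Relation (20) follows from (9) for $k=j+1$, and from the filter test for $k>j+1$. Finally, let $j<k$ tend to infinity along a subsequence of $\mathcal A$ on which the pairs $(\theta,f)$ converge. Then (20) shows that the limit of $\theta$ is zero. □

We can therefore fix $k_0$ such that, for $k\ge k_0$, the bound in (B3) holds and the bound in (B4) applies to every restoration iteration. From now on $k\ge k_0$, and sums start at $k_0$.

Put $\nu_k=\alpha_k\theta_k$ in a line search iteration and $\nu_k=\theta_k-\theta_{k+1}$ in a restoration iteration. Then $0\le\nu_k\le\theta_k$. Define
$$\Delta_k=x_{k+1}-x_k,\qquad \ell_k=\|s_k\|+\nu_k,\qquad \omega_k=\nu_k+\ell_k^2+\theta_k\ell_k. \tag{21}$$
The number $\ell_k$ measures the length of the step. The number $\omega_k$ measures how far the iteration departs from a BFGS step on a quadratic function.

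**Lemma 4** *Under Assumptions B, the sequences $\ell_k$, $r_k$ and $G_k$ are bounded, and*
$$\begin{aligned}
\Delta_k&=Z_ks_k+O(\nu_k+\ell_k^2), &&\text{(22a)}\\
\theta_{k+1}&\le\theta_k-\nu_k+C\ell_k^2, &&\text{(22b)}\\
G_{k+1}-G_k&=O(\ell_k+\ell_{k+1}), &&\text{(22c)}\\
Z_{k+1}^Tg_{k+1}&=Z_k^Tg_k+Z_k^TW_k\Delta_k+O(\ell_k^2), &&\text{(22d)}\\
r_{k+1}&=r_k+y_k+O(\omega_k), &&\text{(22e)}\\
f_{k+1}&=f_k+r_k^Ts_k+O(\omega_k). &&\text{(22f)}
\end{aligned}$$

**Proof.** In a line search iteration $s_k=Z_k^T\Delta_k$, so $s_k$ is bounded. Also $q_k=O(\theta_k)$. Hence the points used in (5) and in $w_k$ lie in a fixed ball, $w_k=O(\theta_k)$, and the boundedness claims follow.

In a line search iteration we have $\alpha_kq_k=O(\nu_k)$ and $c(x_k+\alpha_kd_k)=(1-\alpha_k)c_k+O(\ell_k^2)$. An accepted second order correction is therefore $O(\ell_k^2)$. This gives (22a) and (22b). In a restoration iteration they follow from (B4) and the definition of $\nu_k$.

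In particular $\Delta_k=O(\ell_k)$. By (B1) and (B2), the quantities $J_k$, $\lambda_k$, $q_k$, $W_k$ and $P_k=Z_kZ_k^T$ change by $O(\ell_k)$ in iteration $k$. The matrix $T=Z_{k+1}^TZ_k$ satisfies $0\preceq T\preceq I$ by (3), so
$$\|I-T\|\le\|I-T^2\|=\|(P_k-P_{k+1})Z_k\|^2=O(\ell_k^2).$$
Since $\|Z_{k+1}-Z_k\|^2=2\|I-T\|$, the basis also changes by $O(\ell_k)$. Together with $G_k=Z_k^TW_kZ_k+O(\ell_k)$, this proves (22c). Relation (22d) follows from
$$Z_{k+1}^Tg_{k+1}=Z_{k+1}^T\nabla\mathcal L(x_{k+1},\lambda_k)=TZ_k^Tg_k+Z_{k+1}^TW_k\Delta_k+O(\ell_k^2).$$

By (22a), $Z_k^TW_k\Delta_k=y_k+O(\omega_k)$. For (W-0) this proves (22e). For (W-1) we have $w_k=E_kc_k$ with
$$E_k=-Z_k^T\int_0^1\nabla^2\mathcal L(x_k+tq_k,\lambda_k)\,dt\;J_k.$$
Here $E_{k+1}-E_k=O(\ell_k)$, while $c_{k+1}-c_k=O(\nu_k+\ell_k^2)$ by (22a). Thus $w_{k+1}-w_k=O(\omega_k)$, and (22e) follows again. Finally, (22f) follows from (22a) and $w_k^Ts_k=O(\theta_k\ell_k)$. □

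We now sum the inequalities of Section 3 along the run. Let
$$D_k=\Psi(B_k,G_k)-\Psi(B_{k+1},G_k),\qquad L_K=\sum_{k\le K}\ell_k,\qquad Q_K=\sum_{k\le K}\ell_k^2.$$
Lemma 1 applies whenever $s_k\ne0$. If $s_k=0$, then $D_k=0$ and (15) holds trivially. In a line search iteration, (13) and $p_k^TB_kp_k\le\|r_k\|\|p_k\|$ give
$$p_k^TB_kp_k\ge\mu\exp(-D_k)\|p_k\|^2,\qquad \|p_k\|\le C\exp(D_k). \tag{23}$$

**Lemma 5** *Under Assumptions B, for all $K\ge k_0$,*
$$\Psi(B_{K+1},G_K)+\sum_{k\le K}D_k\le C(1+L_K), \tag{24}$$
$$L_K\le C(1+Q_K). \tag{25}$$

**Proof.** By (17) and (22c),
$$\Psi(B_{k+1},G_{k+1})\le\Psi(B_k,G_k)-D_k+C(\ell_k+\ell_{k+1}).$$
Summing over $k<K$ and using the definition of $D_K$ gives (24).

Let $\varepsilon\in(0,1]$. By (18), (22c) and (22e),
$$\sum_{k\le K}\big[U(r_k,B_k,G_k)-U(r_k+y_k,B_{k+1},G_k)\big]\le\varepsilon+C\varepsilon L_K+C\sum_{k\le K}\omega_k.$$
Since $f_k$ is bounded, (22f) gives $-\sum_{k\le K}r_k^Ts_k\le C+C\sum_{k\le K}\omega_k$. Summing (15), and using (24) and $\nu_k\le\omega_k$, we obtain
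$$L_K\le C\varepsilon(1+L_K)+\frac C\varepsilon\Big(1+\sum_{k\le K}\omega_k\Big).$$
Fix $\varepsilon$ so that $C\varepsilon\le\frac12$. Then $L_K\le C(1+\sum_{k\le K}\omega_k)$.

It remains to bound the sum of the $\omega_k$. By (22b), $\sum_{k\le K}\nu_k\le C(1+Q_K)$. We also have
$$\theta_k\ell_k\le C\nu_k+C\ell_k\sqrt{D_k}.$$
This is clear if $D_k\ge1$ or $s_k=0$. Otherwise it follows from (23), because $\theta_k\|s_k\|=\nu_k\|p_k\|$. The Cauchy–Schwarz inequality and (24) now give
$$L_K\le C(1+Q_K)+C\sqrt{Q_K(1+L_K)},$$
which implies (25). □

By (25), a path of infinite length must owe a fixed share of that length to steps that are not small. The next lemma shows that the filter does not allow this.

**Lemma 6** *Under Assumptions B, $\sum_k\ell_k<\infty$ and $\sum_kD_k<\infty$. The matrices $B_k$ and $B_k^{-1}$ are bounded.*

**Proof.** Suppose that $L_K\to\infty$. Call a nonnegative sequence *negligible* on an index set if its sum over the indices $k\le K$ in that set is $o(L_K)$. We show that $\ell_k^2$ is negligible, which contradicts (25).

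Put $h_k=\alpha_k\max\{\pi_k,0\}$. In a line search iteration,
$$\alpha_k\pi_k=\alpha_kp_k^TB_kp_k+O(\theta_k)\ge s_k^TB_ks_k-C\theta_k.$$
With (23) and $\nu_k\le\theta_k$, this yields
$$\exp(-D_k)\,\ell_k^2\le C(h_k+\theta_k). \tag{26}$$
The same bound is immediate in a restoration iteration. For $\varepsilon>0$ let
$$\mathcal E_\varepsilon=\{k:\ \ell_k>\varepsilon\ \text{ and }\ D_k<1/\varepsilon\}.$$
Since $\ell_k$ is bounded,
$$\ell_k^2\le C\varepsilon(\ell_k+D_k)\qquad\text{for }k\notin\mathcal E_\varepsilon. \tag{27}$$

*(a) The sequence $\ell_k^2$ is negligible on $\mathcal A$.* For $k\in\mathcal A$, either $\alpha_k=0$ or $\alpha_k$ violates (7). As $\alpha_k\le1$ and $s_f>1$, this gives $h_k^{s_f}\le\delta\theta_k^{s_\theta}$. By Lemma 3 and (26), the set $\mathcal A\cap\mathcal E_\varepsilon$ is finite for every $\varepsilon$. The claim follows from (27) and (24).

*(b) The sequence $\nu_k$ is negligible on $\mathcal A$.* Put $\tilde\theta_k=\min\{\theta_k,\varepsilon^2\}$. Let $\tilde\nu_k=\nu_k$ if $\theta_k\le\varepsilon^2$, and $\tilde\nu_k=0$ otherwise. Then
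$$\tilde\nu_k+\tilde\theta_{k+1}-\tilde\theta_k\le\min\{\varepsilon^2,C\ell_k^2\}\le C\varepsilon\ell_k.$$
Indeed, the left hand side is nonpositive if $\theta_k>\varepsilon^2$. Otherwise the two bounds in the minimum follow from $\nu_k\le\theta_k$ and from (22b). Hence $\sum_{k\le K}\tilde\nu_k\le\varepsilon^2+C\varepsilon L_K$. By Lemma 3, $\tilde\nu_k=\nu_k$ for all but finitely many $k\in\mathcal A$. Since $\varepsilon$ is arbitrary, the claim follows.

*(c) The sequence $h_k$ is negligible outside $\mathcal A$.* By (a), (b) and Lemma 3, $\omega_k$ is negligible on $\mathcal A$. For $k\in\mathcal A$, (22f) and $r_k^Ts_k\le0$ give $f_{k+1}-f_k\le C\omega_k$. For $k\notin\mathcal A$, condition (8) gives $f_{k+1}-f_k\le-\eta_fh_k$. The claim follows because $f_k$ is bounded.

*(d) The set $\mathcal E_\varepsilon$ has $o(L_K)$ elements $k\le K$.* Let $k\in\mathcal E_\varepsilon\setminus\mathcal A$. By (23), $\pi_k$ is bounded by a constant $C_\varepsilon$. The switching condition then gives
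$$\delta\theta_k^{s_\theta}<C_\varepsilon^{\,s_f-1}h_k.$$
By (26), $h_k+\theta_k$ is bounded away from zero on $\mathcal E_\varepsilon$. It follows that $h_k$ is bounded away from zero on $\mathcal E_\varepsilon\setminus\mathcal A$. Now (c) and the finiteness of $\mathcal A\cap\mathcal E_\varepsilon$ prove the claim.

From (d), (27) and (24) we obtain $\limsup_KQ_K/L_K\le C\varepsilon$ for every $\varepsilon>0$. This contradicts (25), so $L_K$ is bounded. The other assertions follow from (24), since $G_k$ and $G_k^{-1}$ are bounded. □

Thus $x_k$ converges to a point $x_*$, and $d_k$ is bounded. Define the relative secant error
$$\zeta_k=\|B_ks_k-y_k\|/\|s_k\|,$$
with $\zeta_k=0$ if $s_k=0$. By (14), $\sum_k\zeta_k^2<\infty$. Now that the matrices are bounded, the limit can be identified by the reasoning of [17].

**Lemma 7** *Under Assumptions B, the limit $x_*$ is a second order sufficient solution.*

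**Proof.** Suppose that $\theta(x_*)>0$. Then $\mathcal A$ is finite by Lemma 3, so $\alpha_k$ satisfies (7) for all large $k$. As $\pi_k$ is bounded, $\alpha_k$ stays away from zero. This contradicts $\nu_k\to0$. Hence $\theta_k\to0$.

Suppose next that $x_*$ is not a KKT point. Then $\|p_k\|$ and $\pi_k=p_k^TB_kp_k+O(\theta_k)$ have positive lower bounds for large $k$. Hence there are $\bar\alpha\in(0,1)$ and $C_1>0$ such that, for large $k$ and all $\alpha\in(0,\bar\alpha]$, the point $x_k+\alpha d_k$ satisfies (8) and
$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+C_1\alpha^2.$$

We use the following observation twice. Let $a\in(0,\bar\alpha]$ be such that $\tau_1a$ satisfies (7) and all trial points with $0<\alpha\le a$ pass the filter. Backtracking cannot skip the interval $[\tau_1a,a]$. So $\alpha_k\ge\tau_1a$ and $k\notin\mathcal A$.

First, for large $k$ with $\theta_k>0$, take $a=\theta_k/(2C_1)$. A trial point with $0<\alpha\le a$ has strictly smaller values of $\theta$ and $f$ than $x_k$, so it passes the filter by (20). Since $s_\theta>1$, the step size $\tau_1a$ satisfies (7). Iterations with $\theta_k=0$ are not in $\mathcal A$ either. Hence $\mathcal A$ is finite.

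The filter is then eventually constant, and by Lemma 3 it admits all points whose violation is below some positive number. The observation therefore applies for all large $k$ with a small constant $a$. This contradicts $s_k\to0$.

So $x_*$ is a KKT point. The rank condition follows from (B2). The second order condition follows from (B3), because $G_k-Z_k^TW_*Z_k\to0$. □

Write $u_k=x_k-x_*$, $e_k=\|u_k\|$ and $z_k=u_k+d_k$. The next lemma bounds the error of a full step. It also covers restoration iterations, in which no update takes place.

**Lemma 8** *Under Assumptions B,*
$$z_k=o(e_k)+O(\theta_k). \tag{28}$$
*With the choice (W-1), $z_k=o(e_k)$ along the line search iterations.*

**Proof.** By Lemma 6, $d_k=O(e_k)$. Expanding $c$ and $\nabla\mathcal L(\cdot,\lambda_*)$ gives
$$A_k^Tz_k=O(e_k^2),\qquad Z_k^TW_*z_k=Z_k^T(g_k+W_*d_k)+O(e_k^2). \tag{29}$$
For large $k$, the matrix of this system for $z_k$ has a bounded inverse. By (4),
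$$Z_k^T(g_k+W_*d_k)=(Z_k^TW_*q_k-w_k)+(Z_k^TW_*Z_k-B_k)p_k.$$
The first term on the right is $O(\theta_k)$, and it is $o(e_k)$ for (W-1). Along the line search iterations the second term is $o(e_k)$, since $\zeta_k\to0$. This proves both claims for those iterations.

Let $k$ be a restoration iteration. If no line search iteration follows it, then $e_k=O(\theta_k)$ by (B4), and (28) is immediate. Otherwise let $j$ be the next line search iteration. Then $B_j=B_k$ and
$$\sum_{k\le i<j}\ell_i=\theta_k-\theta_j\le\theta_k.$$
By Lemma 4 and its proof, $x_j-x_k$ and $d_j-d_k$ are $O(\theta_k)$. So (28) for $j$ implies (28) for $k$. □

The theorem of [18] cannot be applied at this point, because (28) is weaker than what its accuracy hypothesis provides. We show directly that (28) suffices for the acceptance of full steps. The argument does not depend on how $d_k$ is computed.

**Lemma 9** *Suppose (B1) holds and an infinite run converges to a second order sufficient solution. Suppose that $A_k^Td_k=-c_k$, that (28) holds, and that $\theta_j>0$ for $j\in\mathcal A$. Then, for all large $k$, a point is accepted in Step 3.*

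**Proof.** By (28), $d_k=O(e_k)$. Choose $\Gamma>0$ with $\theta(x_k+d_k)\le\frac12\Gamma e_k^2$ for large $k$, and put
$$\Phi(x)=\theta(x)+\Gamma\|x-x_*\|^2,\qquad \Phi_k=\Phi(x_k)>0.$$
Let $f_*=f(x_*)$. For small $u=x-x_*$ we have $A_*^Tu=c(x)+O(\|u\|^2)$. Hence, for some $\kappa_1>0$,
$$f(x)-f_*=\tfrac12u^TW_*u+O(\theta(x)+\|u\|^3),\qquad u^TW_*u\ge\kappa_1\|u\|^2-C\theta(x)^2. \tag{30}$$
It follows that near $x_*$, for some $\kappa_2>0$,
$$|f(x)-f_*|\le C\Phi(x),\qquad \max\{\theta(x),f(x)-f_*\}\ge2\kappa_2\Phi(x). \tag{31}$$

For large $j$, (31) shows that either $\theta_j\ge\kappa_2\Phi_j$ or $f_j-\gamma_f\theta_j\ge f_*+\kappa_2\Phi_j$. So there is $\kappa_3>0$ such that
$$\Phi(x)\le\kappa_3\Phi_j\quad\Longrightarrow\quad(\theta(x),f(x))\notin\mathcal G_j.$$
After decreasing $\kappa_3$, this also holds for the finitely many remaining $j\in\mathcal A$, since these have $\theta_j>0$.

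The correction in (11) is $O(e_k^2)$, and $\theta(\bar x_k)=O(e_k^3)$. By (28), $\|z_k\|^2=o(\Phi_k)$. Therefore
$$\Phi(x_k+d_k)\le\big(\tfrac12+o(1)\big)\Phi_k,\qquad \Phi(\bar x_k)=o(\Phi_k). \tag{32}$$

Call $k$ a *record* if $\Phi_k\le\Phi_j$ for all $0\le j\le k$. There are infinitely many records, because $\Phi_k\to0$. At any sufficiently large record, (32) shows that $\bar x_k$ passes the filter and satisfies (9).

It remains to check (8) when $\alpha=1$ satisfies (7). We have
$$\pi_k=-\nabla\mathcal L(x_k,\lambda_*)^Td_k-\lambda_*^Tc_k=-u_k^TW_*d_k+O(\theta_k+e_k^3)=O(\Phi_k).$$
Since $s_f>s_\theta$, condition (7) implies $\theta_k=o(\Phi_k)$, and hence $\theta_k=o(e_k^2)$. Then $d_k=-u_k+o(e_k)$, and (30)–(32) give
$$\pi_k=u_k^TW_*u_k+o(e_k^2),\qquad f_k-f(\bar x_k)=\tfrac12u_k^TW_*u_k+o(e_k^2).$$
By (30) and $\eta_f<\frac12$, the point $\bar x_k$ satisfies (8).

Thus, at every sufficiently large record, either $x_k+d_k$ or $\bar x_k$ is accepted. In both cases $\Phi_{k+1}<\Phi_k$ by (32), so $k+1$ is again a record. The lemma follows by induction. □

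We can now state the main result.

**Theorem 1** *Let Algorithm I be started from any point $x_0$ and any symmetric positive definite $B_0$, and suppose that the run satisfies Assumptions B. Then:*

(i) *$\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a second order sufficient solution $x_*$.*

(ii) *For all large $k$ the restoration phase is not called, and $x_{k+1}=x_k+d_k$ or $x_{k+1}=\bar x_k$.*

(iii) *$B_k$ and $B_k^{-1}$ are bounded, and $(B_k-Z_k^TW_*Z_k)p_k=o(\|p_k\|)$.*

(iv) *With (W-1), $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. With (W-0), $\|x_{k+1}-x_*\|=o(\|x_{k-1}-x_*\|)$.*

**Proof.** Part (i) follows from Lemmas 4, 6 and 7, and part (ii) from Lemmas 3, 8 and 9. Part (iii) follows from Lemma 6, part (ii) and $\zeta_k\to0$.

By (ii), $u_{k+1}=z_k+O(e_k^2)$. For (W-1), Lemma 8 gives $e_{k+1}=o(e_k)$. For (W-0) it gives $e_{k+1}=o(e_k)+O(\theta_k)$. After a full step $e_k=O(e_{k-1})$ and $\theta_k=O(e_{k-1}^2)$, so $e_{k+1}=o(e_{k-1})$. □

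In the setting of [18], where convergence of the iterates is assumed, no convexity condition is needed away from the solution.

**Corollary 1** *Suppose (B1) and (B4) hold and an infinite run of Algorithm I converges to a second order sufficient solution. Then all conclusions of Theorem 1 hold.*

**Proof.** Condition (B2) is immediate. Since $\|s_k\|\le\|\Delta_k\|\to0$, $q_k\to0$ and $\lambda_k\to\lambda_*$, we have $G_k-Z_k^TW_*Z_k\to0$. This gives (B3). □

**Remark 1** *The proof of Lemma 5 does not use the rule that selects $\alpha_k$. Consider any iteration $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\in(0,1]$ that uses (3)–(6) and satisfies (B1)–(B3). If $x_{k+1}-x_k\to0$, then (25), (24) and (14) give finite length, bounded matrices and $\sum_k\zeta_k^2<\infty$. The classical hypothesis $\sum_k\|x_k-x_*\|<\infty$ can fail in this generality. For example, on a strictly convex quadratic program with a feasible starting point, the exact reduced Hessian and $\alpha_k=1/(k+2)$ give $e_k=e_0/(k+1)$.*

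## 5 Local Attraction and Full Space Updates

### 5.1 Local Attraction

Corollary 1 presupposes convergence. We now show that a run does converge once it comes close enough to a second order sufficient solution. The current matrix need not be close to the reduced Hessian.

**Theorem 2** *Suppose (B1) holds, (B4) holds with fixed constants, and $x_*$ is a second order sufficient solution. For every $\Lambda>0$ there is a neighborhood $\mathcal N$ of $x_*$, independent of the filter, with the following property. If an infinite run of Algorithm I has an index $k_0$ with $x_{k_0}\in\mathcal N$ and $\|B_{k_0}\|+\|B_{k_0}^{-1}\|\le\Lambda$, then it converges to $x_*$, and all conclusions of Theorem 1 hold.*

**Proof.** Choose a small closed ball $\mathcal B$ about $x_*$ that contains no other KKT point, and on which $A$ has full rank and $\theta\le\theta_R$. As long as the iterates involved lie in $\mathcal B$, we have $G_k\succeq\mu I$ for some $\mu>0$, and (22) holds with constants independent of the run.

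We first estimate the KKT residual. Since $B_ks_k=-\alpha_kZ_k^Tg_k+O(\nu_k)$, relation (22a) gives
$$Z_k^TW_k\Delta_k=-\alpha_kZ_k^Tg_k+O(\nu_k+\zeta_k\ell_k+\ell_k^2). \tag{33}$$
Put $\chi_k=\|Z_k^Tg_k\|$. By (22a), (22d) and the uniform positive definiteness of $Z_k^TW_kZ_k$, there is $C_2$ such that
$$\begin{aligned}
\ell_k&\le C_2(\alpha_k\chi_k+\nu_k+\zeta_k\ell_k+\ell_k^2),\\
\chi_{k+1}&\le(1-\alpha_k)\chi_k+C_2(\nu_k+\zeta_k\ell_k+\ell_k^2).
\end{aligned}$$
Let $R_k=\chi_k+(C_2+1)\theta_k$. Combine these inequalities with (22b), and shrink $\mathcal B$ to absorb the terms $\ell_k^2$. For some $\kappa>0$ we obtain
$$R_{k+1}\le R_k-2\kappa\ell_k+C\zeta_k\ell_k\qquad\text{whenever }x_k,x_{k+1}\in\mathcal B. \tag{34}$$

Suppose inductively that $x_{k_0},\dots,x_K\in\mathcal B$ and $\sum_{k_0\le k<K}\ell_k\le1$. Let $C_\Lambda$ denote constants that may depend on $\Lambda$, but not on $K$ or on the run. The proof of (24) gives
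$$\sum_{k_0\le k<K}D_k\le C_\Lambda,\qquad \|B_k\|+\|B_k^{-1}\|\le C_\Lambda\quad(k_0\le k\le K).$$
Hence $\ell_k+\|\Delta_k\|\le C_\Lambda R_k$ for $k_0\le k\le K$.

For $k<K$ we also have $\zeta_k^2\le C_\Lambda D_k$. This is (14) if $D_k\le\frac1{10}$, and it follows from the boundedness of $\zeta_k$ otherwise. The factor $C\zeta_k$ in (34) is therefore at most $\kappa+C_\Lambda D_k$, and
$$R_{k+1}+\kappa\ell_k\le(1+C_\Lambda D_k)R_k.$$
Iterating this inequality gives $R_K+\kappa\sum_{k_0\le k<K}\ell_k\le C_\Lambda R_{k_0}$. Consequently
$$\sum_{k=k_0}^K\big(\ell_k+\|\Delta_k\|\big)\le C_\Lambda R_{k_0}.$$
If $\mathcal N$ is small enough, this establishes the induction hypothesis for $K+1$.

The run thus stays in $\mathcal B$ and satisfies Assumptions B. By Theorem 1 it converges to a KKT point in $\mathcal B$, which must be $x_*$. □

### 5.2 Full Space BFGS Updates

Many SQP codes update a positive definite matrix $H_k$ of order $n$, which requires derivatives only at the iterates. Let **Algorithm II** be Algorithm I with two changes. First, $d_k$ solves
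$$\min_d\ g_k^Td+\tfrac12d^TH_kd\quad\text{subject to}\quad A_k^Td+c_k=0.$$
Second, in a line search iteration $H_k$ receives the BFGS update with the pair $(\Delta_k,\tilde y_k)$, provided that $\Delta_k^T\tilde y_k>0$, where
$$\tilde y_k=\nabla\mathcal L(x_{k+1},\lambda_k)-\nabla\mathcal L(x_k,\lambda_k)+\rho A_kA_k^T\Delta_k.$$
In all other cases $H_{k+1}=H_k$. The parameter $\rho\ge0$ is fixed. The choice $\rho=0$ gives the usual update for the Lagrangian, and $\rho>0$ gives an augmented update of the kind studied in [4].

**Theorem 3** *Suppose (B1) and (B4) hold and an infinite run of Algorithm II converges to a second order sufficient solution $x_*$. Suppose that $W_*+\rho A_*A_*^T$ is positive definite and that $H_k$ is bounded. Then $H_k^{-1}$ is bounded, a point is accepted in Step 3 for all large $k$,*
$$(H_k-W_*-\rho A_*A_*^T)d_k=o(\|d_k\|),$$
*and $x_k$ converges Q-superlinearly.*

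**Proof.** For the analysis choose $Z_k$ by (3), and put $p_k=Z_k^Td_k$ and $s_k=\alpha_kp_k$. Define $\nu_k$ and $\ell_k$ as before. Lemma 3 remains valid, since $\pi_k=d_k^TH_kd_k$ at feasible points. Relations (22a), (22b) and (22d) also remain valid, and $\ell_k\to0$.

In a line search iteration let
$$\tilde G_k=\int_0^1\nabla^2\mathcal L(x_k+t\Delta_k,\lambda_k)\,dt+\rho A_kA_k^T,$$
so that $\tilde y_k=\tilde G_k\Delta_k$. In a restoration iteration let $\tilde G_k=W_k+\rho A_kA_k^T$. These matrices satisfy (22c) and converge to $W_*+\rho A_*A_*^T$.

Define $D_k$ and $\zeta_k$ from $H_k$, $\tilde G_k$ and the pair $(\Delta_k,\tilde y_k)$, with both equal to zero in restoration iterations. Then (24) holds for $H_k$ and $\tilde G_k$. Since $H_k$ is bounded, $\zeta_k^2\le CD_k$ as in the previous proof.

In a line search iteration $\Delta_k=\alpha_kd_k+O(\ell_k^2)$ and $Z_k^T(g_k+H_kd_k)=0$. This gives (33), which is immediate in a restoration iteration. Hence (34) holds for large $k$. Summing it and applying the Cauchy–Schwarz inequality, we find
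$$L_K\le C+C\sqrt{Q_K(1+L_K)}.$$
If $L_K\to\infty$, then $Q_K=o(L_K)$ because $\ell_k\to0$, which is a contradiction. So $L_K$ is bounded. By (24), $H_k^{-1}$ is bounded and $\zeta_k\to0$.

It follows that $d_k=O(e_k)$, and that $(H_k-\tilde G_k)d_k=o(\|d_k\|)$ along the line search iterations. For these iterations,
$$Z_k^T(g_k+W_*d_k)=Z_k^T(W_*-H_k)d_k=o(e_k),$$
so (29) gives $z_k=o(e_k)$. For fixed $H_k$ the direction is a Lipschitz function of $x_k$ near $x_*$, uniformly in $k$. The last paragraph of the proof of Lemma 8 therefore gives (28) for all iterations.

By Lemma 9, all late iterations take a full step. The remaining assertions follow from the estimates just obtained and $u_{k+1}=z_k+O(e_k^2)$. □

## 6 Conclusions

Under Assumptions B, the line search filter method with reduced Hessian BFGS updates converges from any positive definite initial matrix, at a one-step or two-step superlinear rate depending on the cross term. The boundedness and accuracy of the matrices follow from the update formula and the existing acceptance tests. Finite path length takes the place of linear convergence in the proof: the update yields the inequality (25) for all step sizes in $(0,1]$, and the switching condition keeps long steps rare.

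Our results are limited to equality constraints. For full space updates, we do not know whether the boundedness assumption in Theorem 3 can be removed.

## References

[1] L. T. Biegler, J. Nocedal, and C. Schmid. A reduced Hessian method for large-scale constrained optimization. *SIAM Journal on Optimization*, 5:314–347, 1995.

[2] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[3] R. H. Byrd and J. Nocedal. An analysis of reduced Hessian methods for constrained optimization. *Mathematical Programming*, 49:285–323, 1991.

[4] R. H. Byrd, R. A. Tapia, and Y. Zhang. An SQP augmented Lagrangian BFGS algorithm for constrained optimization. *SIAM Journal on Optimization*, 2:210–241, 1992.

[5] T. F. Coleman and A. R. Conn. On the local convergence of a quasi-Newton method for the nonlinear programming problem. *SIAM Journal on Numerical Analysis*, 21:755–769, 1984.

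[6] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28:549–560, 1974.

[7] R. Fletcher. A new approach to variable metric algorithms. *The Computer Journal*, 13:317–322, 1970.

[8] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91:239–269, 2002.

[9] W. Gao and D. Goldfarb. Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions. *Optimization Methods and Software*, 34:194–217, 2019.

[10] C. Gu and D. Zhu. A nonmonotone line search filter method with reduced Hessian updating for nonlinear optimization. *Journal of Systems Science and Complexity*, 2013. doi:10.1007/s11424-012-0036-2.

[11] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731, 2024.

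[12] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings, vol. 9, pages 53–72, 1976.

[13] A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.

[14] A. Rodomanov and Yu. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 194:159–190, 2022.

[15] C. Shen, S. Leyffer, and R. Fletcher. A nonmonotone filter method for nonlinear optimization. *Computational Optimization and Applications*, 52:583–607, 2012.

[16] S. Ulbrich. On the superlinear local convergence of a filter-SQP method. *Mathematical Programming*, 100:217–245, 2004.

[17] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Motivation and global convergence. *SIAM Journal on Optimization*, 16:1–31, 2005.

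[18] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Local convergence. *SIAM Journal on Optimization*, 16:32–48, 2005.

[19] J. Yu, W. Gao, and L. Luo. Explicit global convergence rates of BFGS without line search. arXiv:2509.22508, 2025.
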